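# Jump–diffusion sampling of object poses at high signal-to-noise ratio: exact rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jump–diffusion processes sample the posterior of the number and orientations of targets in an image. As the noise level $\sigma$ decreases, this posterior sharpens and its false modes become harder to leave. We ask whether the sampler must then slow down. We work in continuous time, with a bounded number of targets and a smooth energy whose noiseless limit has a unique, nondegenerate global minimum. We find the exact limit of the entropy decay rate as $\sigma\to0$. When all critical points are nondegenerate and jumps from them produce no ties in energy, we also find the limit of the spectral gap. For one target with uniformly proposed re-orientations, both rates stay bounded away from zero, although in the presence of a false mode each component alone becomes infinitely slow. If a jump can only append a target or delete the last one, the gap can be exponentially small. If any of $N$ uniformly regular and identifiable targets may be added, deleted or re-oriented, the rates have a lower bound independent of $N$ and $\sigma$. This holds when the noise is below an inverse power of $N$ and the images satisfy frame bounds with lower constant above $1/2$. The constant $1/2$ cannot be reduced.

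*MSC:* primary 60J60; 60J76; secondary 65C05; 62F15

*Keywords:* Jump–diffusion processes; Pose estimation; Spectral gap; Modified logarithmic Sobolev inequality; Polyak–Łojasiewicz inequality

## 1. Introduction

A rigid target can look much the same in very different orientations. The misfit $E(x)$ between an observed image and the ideal image of a hypothesized scene $x$ therefore tends to have false local minima. In the Bayesian approach to recognition, with prior $\gamma$ and Gaussian noise of variance $\sigma^2$, inference rests on the posterior

$$
\mu(dx)=Z^{-1}e^{-E(x)/\sigma^2}\gamma(dx).\tag{1}
$$

Srivastava, Grenander, Jensen and Miller (2002), extending Grenander and Miller (1994), sample such posteriors on unions of the groups $\mathrm{SO}(3)^k$ by combining a Langevin diffusion with Metropolis jumps. They study ergodicity and leave rates aside. In their airplane experiment, however, they attribute the quick convergence to a high signal-to-noise ratio.

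This remark runs against the usual experience with Monte Carlo methods. For one target, the diffusion needs a time exponential in $\sigma^{-2}$ to leave a false minimum. A uniformly proposed rotation hits the posterior peak with probability of order $\sigma^3$. Can the sum of these two slow processes remain fast as $\sigma\to0$, and at what rate?

We answer this for the spectral gap $\lambda$ and for the exponential decay rate $\alpha$ of relative entropy. Suppose the number of targets is bounded, and the noiseless misfit $E_0$ is smooth and vanishes only at the true scene $x_*$. Suppose its Hessian there has least eigenvalue $\kappa_*>0$. Let jumps be proposed with intensity $Q(x,dy)$, and let the diffusion have drift $-\nabla E$ to leading order. Theorem 3 states that

$$
\alpha\longrightarrow\alpha_0=\inf_{x\ne x_*}\frac{|\nabla E_0(x)|^2+\int[E_0(x)-E_0(y)]_+\,Q(x,dy)}{E_0(x)}.\tag{2}
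$$

The numerator is the rate at which energy is lost by gradient descent combined with downhill jumps.

Now let $\mathcal C$ be the set of critical points of $E_0$ other than $x_*$. Let $\tau(x)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2E_0(x)$, and let $q(x)=Q(x,\{E_0<E_0(x)\})$. If the critical points are nondegenerate and proposals from them produce no ties in energy, Theorem 4 states that

$$
\lambda\longrightarrow\lambda_0=\min\Big\{\kappa_*,\ \inf_{x\in\mathcal C}\big(\tau(x)+q(x)\big)\Big\}.\tag{3}
$$

Neither the barrier heights nor the width of the peak appear in these formulas. A jump only has to improve the fit, and the diffusion does the rest. The lower bound in (2) comes from an estimate at finite noise with a polynomial error (Theorem 2). That estimate also covers many overlapping targets (Theorem 5), where the number of false modes can be exponential.

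Near the true scene we rely on the following classical result.

**Theorem 1** (Bakry and Émery, 1985; with boundary, Wang, 2014, Chapter 3)**.** *Let $B$ be a compact connected Riemannian manifold with convex boundary. Let $\nu$ be a probability measure on $B$ with smooth density $e^{-H}$, where $\mathrm{Ric}+\nabla^2H\ge K>0$. Then, for smooth $h$,*

$$
K\operatorname{Var}_\nu h\le\int|\nabla h|^2d\nu,\qquad K\operatorname{Ent}_\nu(h^2)\le2\int|\nabla h|^2d\nu .
$$

The closest earlier work is Chewi and Stromme (2024). For a diffusion on $\mathbb R^n$ without jumps, they identify the limit of $\alpha$ with the Polyak–Łojasiewicz constant $\inf|\nabla E_0|^2/E_0$. When this is positive, they show that $\lambda\to\kappa_*$. Their constant vanishes as soon as there is a second critical point, whereas (2) can be positive with any number of false modes. Our upper bound on $\alpha$ uses their test measures. The main new step in the lower bound is Lemma 3, which gives the sharp contribution of the jumps even when they change the dimension.

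For diffusions with several wells, exponentially small rates are computed by Holley et al. (1989) and Menz and Schlichting (2014). The term $\tau$ comes from the harmonic approximation of Witten (1982) and Simon (1983). The benefit of mixing local and global moves has been studied by Guan and Krone (2007) and Samsonov et al. (2021). The gap bounds of Guan and Krone, like those of Son (2026) for tempering, deteriorate polynomially as the modes narrow; they cover modes of comparable mass, which we do not. Egéa et al. (2026) obtain a gap that does not deteriorate, using proposals built from the locations and Hessians of the modes. Our proposals need no such knowledge. Qin (2023) derives convergence of trans-dimensional chains from convergence within each model. Yang et al. (2016) use greedy improvement to prove polynomial mixing for discrete variable selection, and Theorem 5 has a similar motivation.

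Section 2 describes the model and the process. Section 3 treats the diffusions, and Section 4 adds the jumps and proves the limit theorems. Section 5 compares three algorithms, and Section 6 works out an example.

## 2. Bayesian recognition at high signal-to-noise ratio

Let $\Phi_i(s)\in\mathbb R^d$ be the ideal image of target $i$ at orientation $s\in\mathrm{SO}(3)$, assumed smooth in $s$. A scene $x$ lists the targets present, at most $N$ in all, and their orientations. Its ideal image $\Phi(x)$ is the sum of their images. We observe $\Phi(x_*)+\xi$, where $\xi$ is $\sigma$ times a standard normal vector. Thus

$$
E(x)=\tfrac12\|\Phi(x)-\Phi(x_*)-\xi\|^2,\qquad E_0(x)=\tfrac12\|\Phi(x)-\Phi(x_*)\|^2 .
$$

Sections 3 and 4 use only the following structure.

1. The space $\mathcal X$ is a finite disjoint union of compact connected Riemannian manifolds without boundary, called subspaces. Single points are allowed.
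2. The prior $\gamma$ is a probability measure with smooth positive density $e^{-P}$. We write $\operatorname{div}$ for the divergence with respect to $\gamma$, and $\Delta=\operatorname{div}\nabla$.
3. The energy $E\ge0$ is smooth. We write $w=d\mu/d\gamma$, and note that $Z\le1$.
4. The finite kernel $Q$ maps continuous functions to continuous functions, $Q(x,\{x\})=0$, and the measure $\gamma(dx)Q(x,dy)$ is symmetric.

The jump–diffusion process $X(t)$ has generator

$$
Af(x)=\sigma^2\Delta f-\langle\nabla E,\nabla f\rangle+\int\big(f(y)-f(x)\big)e^{-[E(y)-E(x)]_+/\sigma^2}Q(x,dy).
$$

The diffusion generator of Srivastava et al. (2002) is $\sigma^{-2}$ times ours. We call their choice the *fast clock*. It can only increase the rates, so all our lower bounds hold for it as well.

The process is reversible for $\mu$. The Dirichlet forms of its two components are

$$
\mathcal D(f)=\sigma^2\!\int|\nabla f|^2d\mu,
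$$

$$
\mathcal J(f,h)=\tfrac12\iint\big(f(x)-f(y)\big)\big(h(x)-h(y)\big)\min\{w(x),w(y)\}\,\gamma(dx)Q(x,dy).
$$

Put $\mathcal I(f)=4\mathcal D(\sqrt f)+\mathcal J(f,\log f)$ and $\operatorname{Ent}_\mu f=\int f\log(f/\!\int f\,d\mu)\,d\mu$. Taking infima over smooth nonconstant functions, define

$$
\lambda=\inf_f\frac{\mathcal D(f)+\mathcal J(f,f)}{\operatorname{Var}_\mu f},\qquad \alpha=\inf_{f>0}\frac{\mathcal I(f)}{\operatorname{Ent}_\mu f}.
$$

Thus $\alpha$ is the modified logarithmic Sobolev constant. As usual, $\alpha\le2\lambda$, and relative entropy with respect to $\mu$ contracts by the factor $e^{-\alpha t}$. In particular, if $X(0)$ is drawn from the prior, the relative entropy of the law of $X(t)$ is at most $e^{-\alpha t}\sigma^{-2}\max E$.

The limit theorems require the scene to be identifiable.

**(S)** As $\sigma\to0$, with $\mathcal X,\gamma,Q$ fixed, $E$ converges in $C^2$ to a smooth function $E_0$. This function has exactly one zero $x_*$, which lies in a subspace of positive dimension, and $\nabla^2E_0(x_*)$ is positive definite.

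In the imaging model, the convergence holds for every value of the standard normal vector. The remaining conditions say that no other scene has the image $\Phi(x_*)$ and that $\Phi$ is an immersion at $x_*$.

The estimates at finite noise involve a number $M\ge2$ with the following property. Such a number always exists.

**(A1)** The functions $E$, $|\nabla E|$, $\|\nabla^2E\|$, $|\Delta E|$ and $Q(\cdot,\mathcal X)$ are at most $M$, and $\mathrm{Ric}+\nabla^2P\ge-M$. For $0<t\le1$, the kernel of $e^{t\Delta}$ with respect to $\gamma$ is at most $(M/t)^M$.

The letter $C$ denotes a universal constant that may change from line to line. For functions, $\|\cdot\|$ is the norm of $L^2(\mu)$. We write

$$
G(x)=\int[E(x)-E(y)]_+\,Q(x,dy),
$$

and $G_0$ for the same expression with $E_0$. Finally, let $\phi(t)=t\log t-t+1$. Then $\operatorname{Ent}_\mu f\le\int\phi(f)\,d\mu$, with equality if $f$ has mean one. We shall use the following results, proved in Appendix A.

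1. For $t>0$, $\ (\sqrt t-1)^2\le\phi(t)\le(2+\log_+t)(\sqrt t-1)^2$.
2. Let $\Psi(g)=\phi((1+g)^2)$. For $g\ge-1$ and $0\le\chi\le1$, $\ \chi^2\Psi(g)\le\Psi(\chi g)+Cg^2$.
3. If $f>0$ has mean one and $\sigma\le1$, then $\operatorname{Ent}_\mu(f+\sigma^2)\ge(1-2\sigma)\operatorname{Ent}_\mu f$.
4. If $\ell\ge1$, $0\le\theta\le1$, $0<\sigma\le\frac14$, $0<f_1\le e^\ell$ and $f_2>0$, then
$$
(f_1-f_2)\log(f_1/f_2)\ge(\theta-3\sigma)\phi(f_1)-3\sigma^{-2}\ell e^{\theta\ell}\phi(f_2).
$$

## 3. Diffusions on the subspaces

In this section we assume (A1) and $\sigma\le1/(6M)$. The first lemma is a form of the Lyapunov method (compare Bakry et al., 2008).

**Lemma 1.** *For every smooth function $h$ and smooth vector field $Y$,*

$$
\mathcal D(h)\ge\int\Big[\sigma^{-2}\big(\langle Y,\nabla E\rangle-|Y|^2\big)-\operatorname{div}Y\Big]h^2d\mu.\tag{4}
$$

*Consequently,*

$$
4\mathcal D(h)\ge\sigma^{-2}\!\int|\nabla E|^2h^2d\mu-2M\|h\|^2,\tag{5}
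$$

$$
4\mathcal D(h)\ge\sigma^{-2}\!\int\big(|\nabla E|^2-2\sigma\big)_+h^2d\mu-36M^2\sigma\|h\|^2.\tag{6}
$$

**Proof.** Expand $\sigma^2\int|\nabla h-\sigma^{-2}hY|^2d\mu\ge0$ and integrate the cross term by parts. This gives (4), and $Y=\frac12\nabla E$ gives (5).

For (6), put $p=|\nabla E|^2$, $\zeta=p/(p+\sigma)$ and $Y=\frac12\zeta\nabla E$. Since $|\langle\nabla p,\nabla E\rangle|\le2Mp$, we have $|\operatorname{div}(\zeta\nabla E)|\le3M\zeta$. Four times the bracket in (4) is therefore at least $\zeta(\sigma^{-2}p-6M)$. As $\zeta p\ge p-\sigma$ and $6M\le1/\sigma$, this is at least $\sigma^{-2}(p-2\sigma)$. It is negative only where $p<6M\sigma^2$, and there $\zeta\le6M\sigma$. So it is also at least $-36M^2\sigma$. $\square$

The next lemma shows that the entropy in very tall spikes of a density is negligible compared with the diffusion form and the $L^2$ norm. For smooth $f>0$, define

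$$
S=\{x:\ \sigma^2\log f(x)>E(x)+\sigma\}.\tag{7}
$$

**Lemma 2.** *If $\int f\,d\mu\le2\sigma^{-2}$ and $g=\sqrt f-1$, then*

$$
\int_S\phi(f)\,d\mu\le M^C\sigma\big(\mathcal D(g)+\|g\|^2\big).
$$

**Proof.** We begin with a standard argument of Nash type. Let $h$ be Lipschitz and vanish outside a set of prior measure $v>0$. The spectral theorem, (A1) and the Cauchy–Schwarz inequality give, for $t\le1$,

$$
\int h^2d\gamma\le t\!\int|\nabla h|^2d\gamma+\int h\,e^{t\Delta}h\,d\gamma\le t\!\int|\nabla h|^2d\gamma+(M/t)^Mv\!\int h^2d\gamma .
$$

Choosing $t=M(2v)^{1/M}$ yields

$$
\int h^2d\gamma\le2M(2v)^{1/M}\int\big(|\nabla h|^2+h^2\big)d\gamma.\tag{8}
$$

If this $t$ exceeds one, (8) is trivial.

Put $\psi=g\sqrt w$. Then $\int\psi^2d\gamma=\|g\|^2\le3\sigma^{-2}$, and

$$
T:=\int\big(|\nabla\psi|^2+\psi^2\big)d\gamma\le M^2\sigma^{-4}\big(\mathcal D(g)+\|g\|^2\big).
$$

Apply (8) to $h=(|\psi|-\frac14e^{u/2})_+$. By Chebyshev's inequality $v\le48\sigma^{-2}e^{-u}$, and $h\ge|\psi|/2$ wherever $4\psi^2>e^u$. Hence

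$$
m(u):=\int_{\{4\psi^2>e^u\}}\psi^2d\gamma\le80M\sigma^{-1}e^{-u/M}T .
$$

On $S$ we have $f>4$, so $4\psi^2\ge fw>e^{1/\sigma}$. Also $\phi(f)\le f\log f$ and $\log f\le\log(4\psi^2)+M\sigma^{-2}$ there, since $Z\le1$. Therefore

$$
\int_S\phi(f)\,d\mu\le4(\sigma^{-1}+M\sigma^{-2})\,m(1/\sigma)+4\int_{1/\sigma}^\infty m(u)\,du\le M^C\sigma^{-3}e^{-1/(M\sigma)}T.
$$

The bound $e^{-1/(M\sigma)}\le8!\,(M\sigma)^8$ completes the proof. $\square$

We shall separate a neighborhood of $x_*$ from the rest of $\mathcal X$ by the usual localization formula (Simon, 1983). Let $B_r$ be the open geodesic ball of radius $r$ about $x_*$, with $2r$ below the injectivity radius. Choose a smooth $\vartheta:\mathcal X\to[0,\pi/2]$ that equals $0$ on $B_r$ and $\pi/2$ outside $B_{2r}$, with $|\nabla\vartheta|\le2/r$. For $\chi_0=\cos\vartheta$ and $\chi_1=\sin\vartheta$, expanding the gradients gives

$$
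\mathcal D(g)\ge\mathcal D(\chi_0g)+\mathcal D(\chi_1g)-4r^{-2}\sigma^2\|g\|^2.\tag{9}
$$

## 4. Jump–diffusion process on $\mathcal X$

We now add the jumps. Outside $S$, a downhill jump removes about the same fraction of the entropy as it does of the energy.

**Lemma 3.** *Assume (A1) and $\sigma\le1/(6M)$. For smooth $f>0$, with $S$ as in (7),*

$$
\mathcal J(f,\log f)\ge\int_{S^c}\frac{(G-M\sigma)_+}{E+2\sigma}\,\phi(f)\,d\mu-M^C\sigma\int\phi(f)\,d\mu .
$$

**Proof.** The integrand of $\mathcal J(f,\log f)$ is symmetric and nonnegative. So $\mathcal J(f,\log f)$ is at least the integral of

$$
\big(f(x)-f(y)\big)\log\frac{f(x)}{f(y)}\;w(x)\,\gamma(dx)Q(x,dy)
$$

over the pairs with $x\notin S$ and $E(y)<E(x)-\sigma$. For each such pair, apply Result 4 with $f_1=f(x)$, $f_2=f(y)$ and

$$
\ell=\frac{E(x)+2\sigma}{\sigma^2},\qquad\theta=\frac{E(x)-E(y)-\sigma}{E(x)+2\sigma}.
$$

The integral of $\theta$ over these $y$ is at least $(G(x)-M\sigma)_+/(E(x)+2\sigma)$. This gives the main term.

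The term $3\sigma\phi(f_1)$ costs at most $3M\sigma\int\phi(f)\,d\mu$. For the last term, note that $\ell\le2M\sigma^{-2}$ and

$$
e^{\theta\ell}w(x)=e^{-1/\sigma}w(y).
$$

By the symmetry of $\gamma(dx)Q(x,dy)$, this term costs at most $6M^2\sigma^{-4}e^{-1/\sigma}\int\phi(f)\,d\mu$. $\square$

**Theorem 2.** *Assume (A1). Suppose that $\rho>0$, $r\ge1/M$ and a point $x_*$, in a subspace of positive dimension, satisfy:*

**(A2)** *$2r$ is below the injectivity radius at $x_*$, the boundary of $B_{2r}$ is convex, $\nabla^2E\ge\rho/2$ on $B_{2r}$, and $|\nabla E|\ge1/M$ on $B_{2r}\setminus B_r$;*

**(A3)** *outside $B_r$, $\ E\ge1/M$ and $|\nabla E|^2+G\ge\rho E$.*

*Then $\alpha\ge\rho-M^C\sigma$, where $C$ is universal.*

**Proof.** Since $\rho\le2M$, the claim is trivial unless $\sigma\le1/(6M)$ and $\rho>2M\sigma^2$. We assume both.

1. *Normalization.* Let $f>0$ have mean one. Adding $\sigma^2$ to $f$ does not increase $\mathcal I(f)$. By Result 3, it reduces the entropy by a fraction of at most $2\sigma$. It is therefore enough to treat functions with $\int f\,d\mu\le2\sigma^{-2}\min f$.

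   This condition and the ratio $\mathcal I(f)/\operatorname{Ent}_\mu f$ are unchanged when $f$ is multiplied by a positive constant. Choose the constant so that $g=\sqrt f-1$ satisfies
   $$
   \int\big[(1+\chi_0g)^2-1\big]d\mu=0.\tag{10}
   $$
   This is possible because the integral passes continuously from a negative value to $+\infty$ as the constant increases. Now (10) forces $\min f\le1$, so Lemma 2 applies.

   Put $F=\int\phi(f)\,d\mu$. Then $\|g\|^2\le F$ and $4\mathcal D(g)\le\mathcal I(f)$. We write $\gtrsim$ for an inequality that holds up to an additive error $M^C\sigma(F+\mathcal I(f))$.

2. *Near $x_*$.* Apply Theorem 1 to $1+\chi_0g$ on the closure of $B_{2r}$, with $K=\rho/(2\sigma^2)-M$. By (10),
   $$
   4\mathcal D(\chi_0g)\ge(\rho-2M\sigma^2)\int\Psi(\chi_0g)\,d\mu .
   $$
   Where $\chi_0$ is $0$ or $1$, we have $\Psi(\chi_0g)=\chi_0^2\phi(f)$. On $B_{2r}\setminus B_r$ we use Result 2. By (5) and (A2), the resulting error is controlled by
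   $$
   \int_{B_{2r}\setminus B_r}g^2d\mu\le M^2\sigma^2\big(4\mathcal D(g)+2M\|g\|^2\big).
   $$
   Hence $4\mathcal D(\chi_0g)\gtrsim\rho\int\chi_0^2\phi(f)\,d\mu$.

3. *Away from $x_*$.* On $S^c$, Result 1 gives $\phi(f)\le\sigma^{-2}(E+2\sigma)g^2$. Combining (6) for $h=\chi_1g$ with Lemma 3, we get
   $$
   4\mathcal D(\chi_1g)+\mathcal J(f,\log f)\gtrsim\int_{S^c}\frac{(|\nabla E|^2-2\sigma)_++(G-M\sigma)_+}{E+2\sigma}\,\chi_1^2\phi(f)\,d\mu .
   $$
   By (A3), the fraction is at least $\rho-6M^2\sigma$ wherever $\chi_1>0$. Lemma 2 then lets us restore the set $S$. The right side is thus $\gtrsim\rho\int\chi_1^2\phi(f)\,d\mu$.

4. *Conclusion.* Adding the two estimates and using (9) gives
   $$
   \mathcal I(f)\ge\rho F-M^C\sigma\big(F+\mathcal I(f)\big).
   $$
   Since $\rho\le2M$, this implies $\mathcal I(f)\ge(\rho-M^C\sigma)F$ with a larger $C$. Finally, $F\ge\operatorname{Ent}_\mu f$. $\square$

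This estimate is asymptotically exact, with no condition on the false critical points.

**Theorem 3.** *Under (S), $\alpha\to\alpha_0$ as $\sigma\to0$, with $\alpha_0$ given by (2). The limit is positive if and only if $q(x)>0$ for every $x\in\mathcal C$.*

**Proof.** We first show that $\alpha_0\le2\kappa_*$. For every $\delta>0$, the continuity property of $Q$ gives

$$
\limsup_{x\to x_*}q(x)\le Q(x_*,\{E_0\le\delta\}).
$$

The right side tends to $Q(x_*,\{x_*\})=0$ as $\delta\to0$. Since $G_0\le qE_0$, it follows that $G_0/E_0\to0$ at $x_*$. By Taylor expansion, the ratio in (2) has lower limit $2\kappa_*$ at $x_*$.

Elsewhere that ratio is continuous, and it vanishes exactly at the critical points with $q=0$. This proves the criterion for positivity.

Let $0<\rho<\alpha_0$. Choose $r$ small enough that $B_{2r}$ meets the geometric conditions in (A2) and $\nabla^2E_0>\rho/2$ on its closure. Since $E\to E_0$ in $C^2$ and $G\to G_0$ uniformly, (A1)–(A3) hold with a single $M$ for all small $\sigma$. Theorem 2 gives $\liminf\alpha\ge\rho$, and so $\liminf\alpha\ge\alpha_0$.

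For the upper bound, fix a probability measure $\nu$ with smooth positive density, and let $f=d\nu/d\mu$. Since $\sigma^2\log Z\to0$, the function $h=\sigma^2\log f$ converges to $E_0$ in $C^1$. Hence $\sigma^2\operatorname{Ent}_\mu f\to\int E_0\,d\nu$. By reversibility and bounded convergence,

$$
\begin{aligned}
\sigma^2\mathcal I(f)&=\int|\nabla h|^2d\nu+\iint\big(h(x)-h(y)\big)e^{-[E(y)-E(x)]_+/\sigma^2}\nu(dx)Q(x,dy)\\
&\longrightarrow\int\big(|\nabla E_0|^2+G_0\big)d\nu .
\end{aligned}
$$

The ratio of these two limits bounds $\limsup\alpha$. Now let $\nu$ converge weakly to a point mass at any $x\ne x_*$. $\square$

Next we consider the spectral gap.

**Theorem 4.** *Under (S), $\liminf_{\sigma\to0}\lambda\ge\lambda_0$, with $\lambda_0$ given by (3). Suppose also that every $x\in\mathcal C$ is nondegenerate and satisfies $Q(x,\{E_0=E_0(x)\})=0$. Then*

1. *$\lambda\to\lambda_0$;*
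2. *with the fast clock, the gap converges to the least value of $q$ at a local minimum of $E_0$ other than $x_*$, or to $\infty$ if there is none.*

**Proof.** *Lower bound.* Let $0<\rho<\lambda_0$, and choose a small $r$ with $\nabla^2E_0>\rho$ on the closure of $B_{2r}$. Subtract a constant from the test function $g$ so that $\int\chi_0g\,d\mu=0$. For small $\sigma$, Theorem 1 gives

$$
\mathcal D(\chi_0g)\ge\rho\|\chi_0g\|^2.\tag{11}
$$

Fix $\delta>0$ and put $q_\delta(x)=Q(x,\{E_0<E_0(x)-\delta\})$. For small $\sigma$, the pairs counted by $q_\delta$ satisfy $w(x)\le e^{-\delta/(4\sigma^2)}\sqrt{w(x)w(y)}$. Keep only these pairs in $\mathcal J$, and use $(g(x)-g(y))^2\ge g(x)^2-2|g(x)g(y)|$. The Cauchy–Schwarz inequality then gives, uniformly in $g$,

$$
\mathcal J(g,g)\ge\int q_\delta\,g^2d\mu-o(1)\|g\|^2.\tag{12}
$$

Let $\Pi=(1+\exp(\nabla^2E_0/\delta))^{-1}$. This is a smooth field of symmetric endomorphisms with eigenvalues in $(0,1)$. For $Y=\Pi\nabla E$ we have

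$$
\langle Y,\nabla E\rangle-|Y|^2\ge c_\delta|\nabla E|^2
$$

with $c_\delta>0$, and $\operatorname{div}Y\to\operatorname{div}(\Pi\nabla E_0)$ uniformly. Let $n$ be the largest dimension of a subspace. Since $|t|/(1+e^{|t|/\delta})\le\delta$, at a critical point

$$
-\operatorname{div}(\Pi\nabla E_0)=-\operatorname{tr}(\Pi\nabla^2E_0)\ge\tau-n\delta .
$$

The lower semicontinuous functions $\tau-n\delta+q_\delta$ increase to $\tau+q$ as $\delta\downarrow0$, and $\mathcal C$ is compact. We can therefore fix $\delta$ so that $q_\delta-\operatorname{div}(\Pi\nabla E_0)>\rho$ on an open set containing $\mathcal C$. Outside this set and $B_r$, $|\nabla E|$ is bounded below, so the bracket in (4) tends uniformly to infinity. By (4) and (12),

$$
\mathcal D(\chi_1g)+\mathcal J(g,g)\ge\rho\|\chi_1g\|^2-o(1)\|g\|^2 .
$$

Together with (9), (11) and $\|g\|^2\ge\operatorname{Var}_\mu g$, this proves $\liminf\lambda\ge\rho$.

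*Upper bound.* Let $x$ be a critical point of $E_0$, with Hessian eigenvalues $h_1\le h_2\le\cdots$. By nondegeneracy, $E$ has a critical point $x_\sigma\to x$. Take normal coordinates $z$ at $x_\sigma$, along frames converging to an eigenbasis at $x$. Let $\chi(z)\ge0$ be a fixed cutoff with small support, equal to one near zero.

Let $j(x')=\int e^{-[E(y)-E(x')]_+/\sigma^2}Q(x',dy)$ be the total jump intensity. By the continuity property of $Q$ and the absence of ties,

$$
\limsup_{\sigma\to0,\ x'\to x}j(x')\le Q(x,\{E_0\le E_0(x)\})=q(x).\tag{13}
$$

For $x\in\mathcal C$, take

$$
g=\chi(z)\exp\Big(\frac1{2\sigma^2}\sum_{h_i<0}h_iz_i^2\Big).
$$

By Laplace's method, under $g^2\mu/\|g\|^2$ the variables $z_i/\sigma$ converge, with their moments, to independent centered normals of variances $1/|h_i|$. Hence $\mathcal D(g)/\|g\|^2\to\tau(x)$. Since $g\ge0$,

$$
\mathcal J(g,g)\le\int jg^2d\mu\le(q(x)+o(1))\|g\|^2.
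$$

The posterior mass of the support of $g$ tends to zero, so $\operatorname{Var}_\mu g\sim\|g\|^2$. Thus $\limsup\lambda\le\tau(x)+q(x)$.

For $x=x_*$, take $g=\chi(z)z_1$. Then $\mathcal D(g)\sim\sigma^2$ and $\operatorname{Var}_\mu g\sim\sigma^2/\kappa_*$. By (13), $\mathcal J(g,g)\le2\int jg^2d\mu=o(\sigma^2)$. This proves part 1.

*Fast clock.* For fixed $v>0$ and small $\sigma$, the form $\sigma^{-2}\mathcal D+\mathcal J$ dominates $v(\mathcal D+\mathcal J/v)$. Part 1, applied to $Q/v$, bounds the lower limit of its gap from below by $\min\{v\kappa_*,\min_{\mathcal C}(v\tau+q)\}$. Let $v\to\infty$, noting that $\mathcal C$ is now finite. Conversely, at a false local minimum the test function above is $g=\chi$, and $\mathcal D(g)/\|g\|^2$ is exponentially small. This gives the matching bound $q(x)$. $\square$

## 5. Jump–diffusion algorithms

We give $\mathrm{SO}(3)$ the metric in which the distance $\delta(s,s')$ is the angle of $s^{-1}s'$. On each subspace, the prior is a multiple of Haar measure. We compare three families of moves, beginning with a criterion for slow convergence.

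Let $\Gamma(x)$ consist of $x$ and the support of $Q(x,\cdot)$. For $Q=0$ and for each family below, if $x'$ is within distance $r$ of $x$ in the same subspace, then $\Gamma(x')$ lies within distance $r$ of $\Gamma(x)$. Call $x\ne x_*$ a *trap* if it is a strict local minimum of $E_0$ and $E_0>E_0(x)$ on $\Gamma(x)\setminus\{x\}$.

**Lemma 4.** *For these kernels, if (S) holds and there is a trap, then the gap is at most $e^{-c/\sigma^2}$ for some $c>0$ and all small $\sigma$. This holds with either clock.*

**Proof.** The set $\{E_0>E_0(x)\}\cup\{x\}$ is open. It therefore contains the closed $2r$-neighborhood of $\Gamma(x)$ for some small $r$. Remove from that neighborhood the open ball of radius $r$ about $x$. On the remaining compact set $\Omega$, we have $E_0\ge E_0(x)+3c$ for some $c>0$.

Let $g$ be the cutoff $\chi_0$ of Section 3, centered at $x$. Its gradient is supported in $\Omega$, and almost every proposed jump that changes $g$ has an endpoint in $\Omega$. Hence $\sigma^{-2}\mathcal D(g)+\mathcal J(g,g)=O(\sup_\Omega w)$. On the other hand, for small $\sigma$,

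$$
\operatorname{Var}_\mu g\sim\|g\|^2\ge Z^{-1}e^{-(E_0(x)+c)/\sigma^2}.\qquad\square
$$

**One target.** Let $\mathcal X=\mathrm{SO}(3)$, and propose uniform re-orientations at rate $\omega>0$, so that $Q(s,\cdot)=\omega\gamma$. Put $V(e)=\gamma\{E_0<e\}$.

**Corollary 1.** *Under (S), $\alpha$ converges to a positive limit, and $\liminf\lambda>0$. The jumps alone have gap $O(\sigma^3)$. If $E_0$ has a strict local minimum other than $x_*$, the diffusion alone has an exponentially small gap.*

**Proof.** Here $q=\omega V(E_0)$ and $G_0=\omega\int_0^{E_0}V(e)\,de$. Both are positive away from $x_*$, so Theorem 3 applies. For the jumps alone, indicators of shrinking balls about a maximizer of $w$ bound the gap by $\omega/\max w=O(\sigma^3)$; compare Liu (1996). The last claim is classical, and is Lemma 4 with $Q=0$. $\square$

With the fast clock, and under the further conditions of Theorem 4, the limiting gap has a simple meaning. It is $\omega$ times the probability that a uniform orientation fits the image better than the best false mode.

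**Birth and death of the last target.** Srivastava et al. (2002, Section 5) allow a jump to append one target or to delete the last one. Consider these moves on $\bigcup_{k=0}^N\mathrm{SO}(3)^k$.

**Corollary 2.** *Assume (S). Suppose all target images are nonzero and those of different targets are orthogonal, as when they occupy different pixels. Suppose $k\ge2$ targets are present, and for some $i<k$ the function $\|\Phi_i(s)-\Phi_i(s_i^*)\|^2$ has a strict local minimum $m\ne s_i^*$. Then the gap is exponentially small in $\sigma^{-2}$, with either clock.*

**Proof.** Replace $s_i^*$ by $m$ in the true scene. This gives a strict local minimum of $E_0$. A death raises the energy by $\frac12\|\Phi_k(s_k^*)\|^2$, and a birth raises it by $\frac12\|\Phi_{k+1}(s)\|^2$. The scene is therefore a trap. $\square$

**Moves on any target.** The same authors suggest that richer moves might speed up convergence. We show that the gain can be from an exponentially small rate to a constant one.

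Let $\emptyset$ mark an absent target, with $\Phi_i(\emptyset)=0$ and $\delta(s,\emptyset)=\pi$ for $s\in\mathrm{SO}(3)$. Let $\gamma_1$ put mass $\frac12$ on $\emptyset$ and spread mass $\frac12$ uniformly over $\mathrm{SO}(3)$. Take $\mathcal X=(\mathrm{SO}(3)\cup\{\emptyset\})^N$ and $\gamma=\gamma_1^{\otimes N}$.

**Algorithm 1.** Draw $X(0)$ from $\gamma$.

1. Generate an exponential time with mean $1/N$.
2. For that time, run the diffusion with generator $\sigma^2\Delta-\langle\nabla E,\nabla\cdot\rangle$ in the current subspace. Let $x$ be the resulting state.
3. Choose $i$ uniformly, and form $y$ by replacing the $i$th component of $x$ with a draw from $\gamma_1$.
4. Move to $y$ with probability $e^{-[E(y)-E(x)]_+/\sigma^2}$, and return to step 1.

Proposals with $y=x$ are omitted from $Q$. Let $W_i$ be the linear span of the images of target $i$. We may replace $\xi$ by its projection on $W_1+\dots+W_N$, since this changes $E$ only by a constant, and we do so from now on. If each $W_i$ has dimension at most $d_0$, the mean of $\|\xi\|^2$ is then at most $d_0N\sigma^2$.

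**Theorem 5.** *Suppose at least one target is present in $x_*=(s_1^*,\dots,s_N^*)$, and that there are constants $L\ge1$ and $b\ge a>0$ such that:*

**(T)** *each $\Phi_i$ and its first two covariant derivatives are bounded by $L$, and $\|\Phi_i(s)-\Phi_i(s_i^*)\|\ge\delta(s,s_i^*)/L$ for all $s\in\mathrm{SO}(3)\cup\{\emptyset\}$;*

**(F)** *$a\sum\|v_i\|^2\le\|\sum v_i\|^2\le b\sum\|v_i\|^2$ for all $v_i\in W_i$.*

*If $a>\frac12$, there is $c>0$, depending only on $a,b,L$, such that Algorithm 1 satisfies*

$$
2\lambda\ge\alpha\ge c\qquad\text{whenever }\ \sigma\le cN^{-C}\ \text{ and }\ \|\xi\|\le c .
$$

*For every $a\in(0,\frac12)$, there is a two-target scene satisfying (T) and (F) whose gap is exponentially small in $\sigma^{-2}$.*

**Proof.** The counterexample is given in Section 6. For the first claim we verify the conditions of Theorem 2. Constants $K,c_1,\rho$ below depend only on $a,b,L$.

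For $x=(s_1,\dots,s_N)$, put

$$
\delta_i=\delta(s_i,s_i^*),\quad u_i=\Phi_i(s_i)-\Phi_i(s_i^*),\quad U^2=\sum\|u_i\|^2,\quad R=\sum u_i-\xi .
$$

Then $E=\frac12\|R\|^2$ and $\delta_i/L\le\|u_i\|\le L\delta_i$. Fix $t\in(0,\frac12)$. Call $i$ *near* if $\delta_i<t$, and *far* otherwise.

1. *A correction for each target.* If $i$ is near and absent, put $v_i=u_i=0$. If $i$ is near and present, let $z_i$ be the final velocity of the shortest geodesic from $s_i^*$ to $s_i$, run in unit time, and put $v_i=d\Phi_i(s_i)z_i$. If $i$ is far, take any $s_i'$ with $\delta(s_i',s_i^*)\le t^2$, and put $v_i=\Phi_i(s_i)-\Phi_i(s_i')$. In every case $v_i\in W_i$ and
   $$
   \|v_i-u_i\|\le Lt\delta_i\le L^2t\|u_i\|.
   $$
   If $\|\xi\|\le tU$, then (F) gives
   $$
   \sum_i\langle R,v_i\rangle-\tfrac12\sum_{i\text{ far}}\|v_i\|^2\ge\big(a-\tfrac12-Kt\big)U^2\ge c_1U^2,\tag{14}
   $$
   where $t$ is now fixed small enough that $c_1>0$.

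2. *Descent.* The near terms in (14) add up to $\langle\nabla E,z\rangle$, which is at most $LU|\nabla E|$. Each far term $\langle R,v_i\rangle-\frac12\|v_i\|^2$ is the decrease in $E$ when $s_i$ is replaced by $s_i'$. The admissible $s_i'$ have $\gamma_1$-measure at least some $p=p(t)>0$. Averaging over them gives
   $$
   LU|\nabla E|+G/p\ge c_1U^2,\tag{15}
   $$
   and the term $G/p$ can be omitted if no index is far. Moreover,
   $$
   \tfrac12(\sqrt a-t)^2U^2\le E\le\tfrac12(\sqrt b+1)^2U^2.\tag{16}
   $$
   From (15), (16) and Young's inequality, $|\nabla E|^2+G\ge\rho E$ for some $\rho\in(0,\frac12L^{-2}]$.

3. *Conditions (A2) and (A3).* Let $r<t/2$, and require $\|\xi\|\le tr/L$. Outside $B_r$ we have $U\ge r/L$, so step 2 applies and gives (A3) for $M\ge K$. On $B_{2r}\setminus B_r$ no index is far, so (15) bounds $|\nabla E|$ from below.

   On $B_{2r}$, (T) gives $\|d\Phi_i(s_i)z_i\|\ge(L^{-1}-2rL)|z_i|$ for any tangent vector $z$. Also $\|R\|\le(2\sqrt bL+1)r$. Hence, once $r$ is fixed small enough,
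   $$
   \nabla^2E(z,z)=\Big\|\sum d\Phi_i(s_i)z_i\Big\|^2+\sum\langle R,\nabla^2\Phi_i(z_i,z_i)\rangle\ge\frac{|z|^2}{4L^2}.
   $$
   For every $k\ge1$, $\mathrm{SO}(3)^k$ has sectional curvatures in $[0,\frac14]$ and injectivity radius $\pi$. So $B_{2r}$ has convex boundary, and (A2) holds.

4. *Condition (A1).* Everywhere $\|R\|\le K\sqrt N$. Thus $E$, $|\nabla E|$, $\|\nabla^2E\|$ and $|\Delta E|$ are at most $KN^{3/2}$. Also $Q(x,\mathcal X)\le N$ and $\mathrm{Ric}+\nabla^2P\ge0$. At time $u\le1$, the heat kernel is a product of $N$ kernels, each at most $Ku^{-3/2}$. So $M=KN^2$ suffices.

Theorem 2 now gives $\alpha\ge\rho-(KN^2)^C\sigma$. $\square$

In the regime of the first claim, Algorithm 1 reaches any fixed accuracy in relative entropy in time $O(\log(N/\sigma))$.

## 6. An example: a nearly symmetric target

Suppose the sensor reports the first and second moments of a body. Take

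$$
\Phi(s)=(s\Lambda s^T,\ \epsilon s),\qquad\Lambda=\operatorname{diag}(1,2,3),
$$

where $\epsilon s$ records the positions of three faint markers. With the Frobenius norm and true pose $I$,

$$
E_0(s)=\tfrac12\|s\Lambda s^T-\Lambda\|^2+\epsilon^2(3-\operatorname{tr}s).
$$

The first term has only nondegenerate critical points, and its local minima are the four diagonal rotations (Brockett, 1991). These rotations are also critical points of the trace. For small $\epsilon>0$, therefore, all critical points of $E_0$ are nondegenerate. Its false local minima are the three diagonal half-turns, each of energy $4\epsilon^2$. The level sets of $E_0$ are null, so there are no ties.

**Rates for one target.** Fix $\omega$ and let $\epsilon$ be small. Then $\kappa_*$, and $\tau$ at the critical points that are not minima, are bounded below independently of $\epsilon$. The set $\{E_0<4\epsilon^2\}$ is a small neighborhood of $I$. Hence $\lambda_0=\omega V(4\epsilon^2)$.

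On that neighborhood, $|\nabla E_0|^2/E_0$ is also bounded below independently of $\epsilon$. Outside it, the ratio in (2) is least at the three half-turns, because $e^{-1}\int_0^eV$ increases with $e$. Hence $\alpha_0=\omega(4\epsilon^2)^{-1}\int_0^{4\epsilon^2}V$.

In exponential coordinates at $I$, $E_0$ is $z_1^2+4z_2^2+z_3^2$ to leading order, and Haar measure has density $1/(8\pi^2)$. So $V(e)\sim e^{3/2}/(12\pi)$, uniformly for $e\le4\epsilon^2$. As $\epsilon\to0$,

$$
\lambda_0\sim\frac{2\omega\epsilon^3}{3\pi},\qquad\alpha_0\sim\frac{4\omega\epsilon^3}{15\pi}.
$$

The limiting speed is set by how nearly symmetric the target is.

If $N$ such targets are present and have orthogonal images, the subspace containing the true scene has $4^N$ local minima. Theorem 5 applies with $a=b=1$.

**Sharpness of the constant $\frac12$.** Fix a small $\epsilon>0$. Let $0<a<\frac12$ and $\eta=1-a$. Take two targets, both with true pose $I$, and

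$$
\Phi_1=(\Phi,0),\qquad\Phi_2=\big(-\eta\Phi,\sqrt{1-\eta^2}\,\Phi\big).
$$

Then (T) holds for some $L$, and (F) holds with constants $a$ and $2-a$. With $u(s)=\Phi(s)-\Phi(I)$,

$$
E_0(s_1,s_2)=\tfrac a2\big(\|u(s_1)\|^2+\|u(s_2)\|^2\big)+\tfrac\eta2\|u(s_1)-u(s_2)\|^2 .
$$

Let $m=\operatorname{diag}(1,-1,-1)$. The scene $(m,m)$ is a strict local minimum. For $s\ne m$, put $v=u(s)-u(m)\ne0$. Then

$$
E_0(s,m)-E_0(m,m)=a\langle u(s),v\rangle+\big(\tfrac12-a\big)\|v\|^2 .
$$

For $s\in\mathrm{SO}(3)$,

$$
\langle u(s),v\rangle=\|s\Lambda s^T-\Lambda\|^2+2\epsilon^2(1-s_{11})\ge0,
$$

and for $s=\emptyset$ this inner product is $14-\epsilon^2>0$. So every move of the first target raises the energy. By symmetry, so does every move of the second. Thus $(m,m)$ is a trap, and Lemma 4 completes the proof of Theorem 5.

## 7. Conclusion

For a smooth, identifiable scene with a bounded number of targets, the jump–diffusion sampler keeps a positive entropy decay rate as the noise vanishes exactly when every false critical point admits downhill jumps. The limiting rate is that of the corresponding noiseless descent. Deleting only the last target can violate this condition even when targets do not overlap. Moves on every target satisfy it under the conditions of Theorem 5. We have not treated an unbounded number of targets, several global minima, time discretization, or the borderline case $a=\frac12$.

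## Appendix A. Proofs of Results 1–4

We use Taylor's formula in the form

$$
\phi(t)=(t-1)^2\int_0^1\frac{1-s}{1+s(t-1)}\,ds .\tag{17}
$$

(1) For $u>0$ we have $\phi(u^2)=(u-1)^2+2u\phi(u)$, which gives the lower bound. By (17), for $u\neq1$,

$$
\frac{2u\phi(u)}{(u-1)^2}=1+2\int_0^1\frac{(1-s)^2(u-1)}{1+s(u-1)}\,ds\le1+2\log_+u .
$$

This gives the upper bound.

(2) The function $g^{-2}\Psi(g)-\log(1+g^2)$ extends continuously to $[-1,\infty)$ and has a finite limit at infinity. It is therefore bounded. It remains to observe that

$$
\chi^2g^2\log\frac{1+g^2}{1+\chi^2g^2}\le g^2\chi^2\log\chi^{-2}\le g^2 .
$$

(3) Put $m=1+s(f-1)$, so that $m\ge1-s$. Taylor's formula gives

$$
\operatorname{Ent}_\mu f-\operatorname{Ent}_\mu(f+\sigma^2)=\int(f-1)^2\int_0^1\frac{(1-s)\sigma^2}{m(m+\sigma^2)}\,ds\,d\mu .
$$

Where $f\ge1$, the outer integrand is at most $\sigma^2\phi(f)$. Where $f<1$, the inner integral is at most $\sigma^2\log(1+\sigma^{-2})\le\sigma$, and $(f-1)^2\le2\phi(f)$.

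(4) Put $u=\sqrt{f_1}$, $v=\sqrt{f_2}$ and $r=\sigma e^{-\theta\ell/2}$. If $|v-1|\ge r|u-1|$, Result 1 gives

$$
\phi(f_1)\le3\ell(u-1)^2\le3\ell r^{-2}\phi(f_2),
$$

so the right side of the claim is nonpositive.

Otherwise $1+r(u-1)$ lies between $v$ and $u$. Replacing $v$ by this number decreases the left side. It therefore suffices to bound the left side below by $(\theta-3\sigma)\phi(f_1)$ when $v=1+r(u-1)$.

If $u<1$, the left side is at least $4(u-v)^2=4(1-r)^2(u-1)^2$. By Result 1, this is at least $\phi(f_1)$.

If $u>1$, convexity gives $f_2\le1+r(f_1-1)$, so $f_1-f_2\ge(1-\sigma)(f_1-1)$. With $t=\log u\le\ell/2$, we have

$$
\log(u/v)=-\log\big(r+(1-r)e^{-t}\big).
$$

This is concave in $t$ and vanishes at $t=0$. Hence

$$
\frac{\log(f_1/f_2)}{\log f_1}\ge-\frac2\ell\log\big(r+e^{-\ell/2}\big)\ge-\frac2\ell\log\big((1+\sigma)e^{-\theta\ell/2}\big)\ge\theta-2\sigma .
$$

Since $(f_1-1)\log f_1\ge\phi(f_1)$, the left side is at least $(1-\sigma)(\theta-2\sigma)_+\phi(f_1)\ge(\theta-3\sigma)\phi(f_1)$. $\square$
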